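# The Resolution Limit of Survival Performance Measures under Light Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

When the dependence between event and censoring times is unrestricted, a survival model is certified as better than a competitor if it wins under every full-data distribution compatible with the observations. Komiyama and Matsuda derived the sharp form of this certificate for the integrated Brier score (IBS). We determine how far it can be improved by changing the performance measure. The *resolution* of a measure is the largest error, maximized over time and taken in root mean square over covariates, that a competitor can have without the true model being certified as better. Suppose that the survival curves have a bounded derivative of integer order $\beta\ge1$, and that the conditional probability of censoring before the horizon is at most $\mu$ in root mean square. As $\mu\to0$, the resolution of the IBS has order $\mu^{2\beta/(2\beta+1)}$. The best resolution among all measures determined by the joint law of the prediction and the event time is
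$$
\Bigl\{\frac{\sqrt2}{\pi\beta}+o(1)\Bigr\}\,\mu\log\frac1\mu .
$$
The lower bound comes from an example in which a true and a false model have exactly the same joint law with the event time under one compatible distribution. It therefore covers scoring rules, concordance, and calibration together. A logarithmic energy score with no tuning parameter attains the bound for every $\beta$.

## 1 Introduction

Comparing survival prediction models on right-censored data means comparing them on event times that are partly unknown. The observations do not determine how these times depend on the censoring times (Tsiatis, 1975). They do confine the survival function to a band whose width is at most the probability of censoring (Peterson, 1976). When this probability is $\mu$, a predicted curve that misses the truth by more than $\mu$ at some time is therefore refuted by the observed-data distribution. One would like a performance measure to rank such a model below the true one.

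Previous studies have fixed a measure and derived its bounds. Komiyama and Matsuda (2026a) obtain sharp bounds on differences in the integrated Brier score (IBS), and call a negative upper bound *robust strict dominance*. Among their three applications, they establish dominance only in the one with 0.4% censoring, and they propose extending the analysis to other measures. Komiyama and Matsuda (2026b) treat the concordance index. Guerdan et al. (2024) and Choi et al. (2026) bound performance differences under other forms of missing outcomes. Sharpness rules out better bounds for a given measure, but leaves open whether another measure would certify more. Limitations shared by all proper scoring rules are known for tail properties (Brehmer & Strokorb, 2019). We know of no corresponding result for robust dominance under censoring.

In this paper, we optimize over the measure. We let one of the two models be true and ask how wrong the other can be while escaping robust strict dominance. We call this largest error the resolution. Error is the largest discrepancy in survival probability over the evaluation period, the scale on which Peterson's band has width at most $\mu$.

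Our main contribution is the optimal resolution, including its constant, for curves with a bounded $\beta$th derivative as $\mu\to0$. The IBS has resolution of order $\mu^{2\beta/(2\beta+1)}$. A different proper score improves this to $\{\sqrt2/(\pi\beta)+o(1)\}\mu\log(1/\mu)$, and no function of the joint law of prediction and event time does better. The lower bound requires no propriety, continuity, or linearity of the measure. Its order persists when censoring is in fact independent but the analyst does not assume so.

Several of our tools are classical. The optimal score has the form of a kernel score (Gneiting & Raftery, 2007), with the logarithmic kernel that Aslan and Zech (2005) used for two-sample testing. Its analysis involves an inequality of the type of Brezis and Gallouët (1980). The factor $\pi^{-1}\log m$ in the example also governs the factorization norm of the $m\times m$ partial-sum matrix (Mathias, 1993), which appears in private counting (Fichtenberger et al., 2023). Such matrix bounds concern quadratic criteria. We pass from them to exact equality of joint laws through the differentiation formula for box splines (de Boor et al., 1993).

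Section 2 defines the resolution, computes its order for the IBS, and gives the lower bound. Section 3 presents the score that attains this bound, and Section 4 concludes. The proofs are in Appendices A and B.

## 2 Resolution of a performance measure

Section 2.1 sets out the comparison problem. Section 2.2 treats the IBS, and Section 2.3 treats arbitrary measures.

### 2.1 Framework and resolution

Let $T$, $C$, and $X$ be the event time, censoring time, and covariates. The observations are $Y=\min(T,C)$, $\Delta=\mathbf 1\{T\le C\}$, and $X$, with distribution $P$. Let $\mathcal Q(P)$ be the set of distributions of $(T,C,X)$ that generate $P$. We scale time so that the evaluation horizon is 1.

Write $\mu_P(x)=P(\Delta=0,Y<1\mid X=x)$. The *censoring level* of $P$ is $\{\mathbb E\,\mu_P(X)^2\}^{1/2}$. If $\mu_P$ is constant, this is the proportion censored before the horizon. Only these censored individuals have an unknown survival status on $[0,1]$, so any $Q,Q_0\in\mathcal Q(P)$ satisfy
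$$
|Q(T>t\mid X)-Q_0(T>t\mid X)|\le\mu_P(X),\qquad 0\le t\le1. \tag{1}
$$

Fix an integer $\beta\ge1$ and a number $B\ge1$. Let $\mathcal S_{\beta,B}$ consist of the nonincreasing, $\beta$ times continuously differentiable functions $S:[0,1]\to[0,1]$ with $S(0)=1$ and $|S^{(\beta)}|\le B$. A model is a jointly measurable family of curves $\widehat S(\cdot\mid x)$. For two models, put
$$
f_x=\widehat S_1(\cdot\mid x)-\widehat S_2(\cdot\mid x),\qquad
\mathcal E=\bigl\{\mathbb E\,\|f_X\|_\infty^2\bigr\}^{1/2},
$$
where the supremum norm is over $[0,1]$.

**Definition 2.1 (Performance measure).** A performance measure $\mathcal M$ is a real-valued function of the joint law of $(\widehat S(\cdot\mid X),T)$, with smaller values preferred. Its value for model $j$ under $Q$ is $\mathcal M_j(Q)$. Model 1 *robustly strictly dominates* model 2 if
$$
\sup_{Q\in\mathcal Q(P)}\{\mathcal M_1(Q)-\mathcal M_2(Q)\}<0 .
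$$

For the IBS, this is the definition of Komiyama and Matsuda (2026a). Up to sign, Definition 2.1 also includes expected scores, calibration errors, net benefit, and the concordance index or time-dependent AUC of any risk score computed from the curve.

**Definition 2.2 (Resolution).** A *comparison at level $\mu$* consists of a full-data distribution $Q_0$ with censoring level at most $\mu$ and two models with curves in $\mathcal S_{\beta,B}$, where $\widehat S_1(t\mid x)=Q_0(T>t\mid X=x)$. The *resolution* $\rho_{\mathcal M}(\mu)$ is the supremum of $\mathcal E$ over the comparisons at level $\mu$ in which model 1 does not robustly strictly dominate model 2.

Thus the true model is certified against every competitor in the class whose error exceeds the resolution. This is a population quantity, and a larger evaluation sample does not reduce it.

### 2.2 Integrated Brier score

The IBS of model $j$ is $\mathbb E_Q\int_0^1\{\mathbf 1(T>t)-\widehat S_j(t\mid X)\}^2dt$. Censoring can hide a shift of order $\mu$ over the whole period, and such a shift can offset a much larger error confined to a short interval.

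**Proposition 2.3.** The following hold for the IBS.

(i) *Integrated error.* In a comparison at level $\mu$, model 1 robustly strictly dominates model 2 if $\mathbb E\int_0^1f_X(t)^2dt>4\mu^2$.

(ii) *Resolution.* For fixed $\beta$ and $B$, $\rho_{\mathrm{IBS}}(\mu)\asymp\mu^{2\beta/(2\beta+1)}$ as $\mu\to0$.

The IBS therefore detects errors of order $\mu$ when they are averaged over time. For errors at individual times, it loses a power of $\mu$.

### 2.3 Arbitrary performance measures

The next theorem gives one pair of models on which all performance measures fail together.

**Theorem 2.4 (Indistinguishable models).** Fix $\beta$, $B$, and $\varepsilon\in(0,1)$. For all sufficiently small $\mu$, there are a distribution of $(T,X)$ and two models with curves in $\mathcal S_{\beta,B}$ such that model 1 is true,
$$
\|f_x\|_\infty\ge(1-\varepsilon)\frac{\sqrt2}{\pi\beta}\,\mu\log\frac1\mu\qquad\text{for every }x, \tag{2}
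$$
and the following hold.

(i) *Dependent censoring.* There is a censoring time with $\mu_P(x)\equiv\mu$ such that, under some $Q\in\mathcal Q(P)$,
$$
\bigl(\widehat S_1(\cdot\mid X),T\bigr)\overset{d}{=}\bigl(\widehat S_2(\cdot\mid X),T\bigr). \tag{3}
$$

(ii) *Independent censoring.* For every censoring time independent of $(T,X)$ with $\Pr(C\le1/2)\ge3\mu$, equality (3) holds under some $Q\in\mathcal Q(P)$.

(iii) *Observed data.* There is a censoring time with $\mu_P(x)\equiv2\mu$ such that, under $P$,
$$
\bigl(\widehat S_1(\cdot\mid X),Y,\Delta\bigr)\overset{d}{=}\bigl(\widehat S_2(\cdot\mid X),Y,\Delta\bigr).
$$

By (1) and (2), the observed-data distribution in part (i) refutes model 2 at every covariate value. Nevertheless, (3) gives $\mathcal M_1(Q)=\mathcal M_2(Q)$ for every $\mathcal M$. The right-hand side of (2) is therefore a lower bound on every resolution. Part (iii) shows that abandoning bounds does not remove the obstacle: any statistic computed from one model's predictions and the observed outcomes of an i.i.d. sample has the same distribution for both models.

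For a given expected loss, no covariates are needed. Under (3), the conditional loss difference given $X$ has mean zero, so it is nonnegative at some $x$. Conditioning on this $x$ gives two fixed curves that satisfy (2) and for which dominance fails.

The theorem concerns criteria that assess each model separately. A criterion built for a particular pair, in the manner of Yatracos (1985), can avoid the logarithm. For example, evaluate both Brier losses at the first time that maximizes $|f_X|$. By (1), the expected loss of model 2 exceeds that of model 1 by at least $\mathcal E^2-2\mu\mathcal E$, which is positive when $\mathcal E>2\mu$. This criterion, however, changes a model's score whenever its competitor changes.

## 3 An optimal performance measure

Section 3.1 defines the score. Section 3.2 gives a nonasymptotic dominance guarantee and shows that it matches Theorem 2.4.

### 3.1 Logarithmic energy score

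We first spread the probability of surviving the horizon over $(1,2]$. For a continuously differentiable curve $S$ with $S(0)=1$, let $p_S$ be the density equal to $-S'$ on $[0,1]$ and to $S(1)$ on $(1,2]$. For an event time $t$, let $\nu_t$ be the point mass at $t$ if $t\le1$, and the uniform distribution on $(1,2]$ otherwise. With independent $Z,Z'\sim p_S$ and $W\sim\nu_t$, define
$$
\ell(S,t)=2\,\mathbb E\log|Z-W|-\mathbb E\log|Z-Z'| .
$$
The *logarithmic energy score* of model $j$ is $\mathrm{LES}_j(Q)=\mathbb E_Q\,\ell(\widehat S_j(\cdot\mid X),T)$. Twice the IBS loss has the same form for times truncated at 1, with distance in place of logarithmic distance.

On $\mathcal S_{\beta,B}$, this loss is bounded, continuous in $t\in[0,1]$, and constant for $t>1$. The argument of Komiyama and Matsuda (2026a) therefore gives the sharp upper bound on a difference: maximize each censored individual's loss difference over $t>Y$, and average over all individuals.

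### 3.2 Dominance and optimality

**Theorem 3.1 (Dominance guarantee).** Suppose that both models have continuously differentiable curves that start at 1 and have uniformly bounded derivatives. Suppose also that model 1 is true under some $Q_0\in\mathcal Q(P)$, and that $P$ has censoring level at most $\mu$, where $\mu>0$. Put
$$
\mathcal E'=\bigl\{\mathbb E\,\|f_X'\|_\infty^2\bigr\}^{1/2},\qquad
\Lambda=7+\log\max\{\mathcal E'/\mu,\,1\}.
$$
Then every $Q\in\mathcal Q(P)$ satisfies
$$
\mathrm{LES}_2(Q)-\mathrm{LES}_1(Q)\ge\frac{\pi^2}{\Lambda}\Bigl(\mathcal E-\frac32\mu\Bigr)_+^2-2\Lambda\mu^2 .
$$
In particular, model 1 robustly strictly dominates model 2 if
$$
\mathcal E>\Bigl(\frac{\sqrt2}{\pi}\Lambda+\frac32\Bigr)\mu . \tag{4}
$$

The proof also covers an imperfect first model. If its density $p_{\widehat S_1(\cdot\mid X)}$ is within total variation distance $\delta$ of $\mathbb E_{Q_0}[\nu_T\mid X]$, in root mean square over $X$, the conclusion holds with $\mu+\delta$ in place of $\mu$.

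Smoothness enters (4) only through $\mathcal E'$, so one score is optimal for all the classes considered here.

**Theorem 3.2 (Optimal resolution).** For every fixed integer $\beta\ge1$ and $B\ge1$,
$$
\lim_{\mu\to0}\frac{\inf_{\mathcal M}\rho_{\mathcal M}(\mu)}{\mu\log(1/\mu)}
=\lim_{\mu\to0}\frac{\rho_{\mathrm{LES}}(\mu)}{\mu\log(1/\mu)}
=\frac{\sqrt2}{\pi\beta}.
$$
The infimum is over all measures in Definition 2.1, including those chosen with knowledge of $\mu$, $\beta$, and $B$.

## 4 Conclusion

For smooth survival curves and light censoring, robust dominance based on the IBS can be improved by a power of the censoring level when error is measured uniformly over time. The logarithmic energy score achieves the best possible improvement to first order. The remaining logarithmic gap from Peterson's band is the cost of assessing each model separately through its predictions and the outcomes.

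The results describe worst cases as $\mu\to0$. They do not imply that the new score ranks more pairs in a particular heavily censored data set. The censoring level is a root mean square, so it exceeds the overall censored proportion when censoring varies with the covariates. We have not determined the best constant when the actual censoring is independent, or the resolution when no smoothness is imposed.

# Appendix

## A Proofs for Section 2

*Preliminaries.* Fix an infinitely differentiable probability density $\phi$ with compact support in $(0,1)$.

Let $f$ be a difference of two curves in $\mathcal S_{\beta,B}$, and let $0<h\le1$. On an interval of length $h$, $f$ differs from its Taylor polynomial of degree $\beta-1$ by at most $2Bh^\beta$, and their derivatives differ by at most $2Bh^{\beta-1}$. Rescaling and the equivalence of norms on these polynomials give a constant $c_1=c_1(\beta,B)$ with
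$$
\|f\|_\infty\le c_1\bigl(h^{-1/2}\|f\|_2+h^\beta\bigr),\qquad
\|f'\|_\infty\le c_1\bigl(h^{-1}\|f\|_\infty+h^{\beta-1}\bigr). \tag{5}
$$

### Proof of Proposition 2.3

*Part (i).* Let $Q\in\mathcal Q(P)$, $g_x(t)=Q(T>t\mid X=x)-\widehat S_1(t\mid x)$, and $N^2=\mathbb E\|f_X\|_2^2$. By (1) and the Cauchy–Schwarz inequality,
$$
\mathrm{IBS}_2(Q)-\mathrm{IBS}_1(Q)=\mathbb E\int_0^1(f_X^2+2f_Xg_X)\,dt\ge N^2-2\mu N .
$$
The last expression does not depend on $Q$ and is positive if $N>2\mu$.

*Part (ii).* If dominance fails, then $N\le2\mu$. By (5) and Minkowski's inequality, $\mathcal E\le c_1(2\mu h^{-1/2}+h^\beta)$. Taking $h=\mu^{2/(2\beta+1)}$ proves the upper bound.

For the lower bound, use no covariates and let $\widehat S_1(t)=\exp(-t/2)$ be true. Independently of $T$, let $C=0$ with probability $\mu\le1/2$, and let $C=2$ otherwise. Assigning $T=3$ when $C=0$ gives a compatible $Q$ with survival function $S_Q=(1-\mu)\widehat S_1+\mu$ on $[0,1]$. Set
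$$
\widehat S_2(t)=S_Q(t)+c_2h^\beta\phi(t/h).
$$
The derivative $S_Q'$ is negative and bounded away from zero, and $|S_Q^{(\beta)}|\le1/2$. Hence a small constant $c_2>0$ ensures that $\widehat S_2\in\mathcal S_{\beta,B}$ for all $h\le1$. Moreover,
$$
\mathrm{IBS}_2(Q)-\mathrm{IBS}_1(Q)=c_2^2h^{2\beta+1}\|\phi\|_2^2-\mu^2\|1-\widehat S_1\|_2^2 .
$$
This vanishes for some $h\asymp\mu^{2/(2\beta+1)}$. Dominance then fails, while $\mathcal E\ge c_2h^\beta\|\phi\|_\infty$. ∎

### Two lemmas for Theorem 2.4

The first lemma gives two perturbations with equal second moments. One transfers probability between two time intervals, which censoring can hide. The other, a discrete Hilbert transform, has logarithmically large partial sums. Write $e_j$ for the standard basis vectors and $\|a\|_\Sigma=\max_l|\sum_{j\le l}a(j)|$.

**Lemma A.1.** For all large integers $m$, there are a dimension $d=m^{1+o(1)}$, a probability vector $(\gamma_1,\dots,\gamma_n)$, and vectors $a_i,b_i\in\mathbb R^d$ with the following properties.

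(a) The coordinates of $a_i$ sum to zero, and $b_i$ is a difference of two distinct standard basis vectors.

(b) $\sum_i\gamma_i(b_i-a_i)(b_i+a_i)^\top=0$.

(c) $\min_i\|a_i\|_\Sigma\ge\{\sqrt2/\pi-o(1)\}\log m$.

(d) $R:=\max_j\sum_i\{|a_i(j)|+|b_i(j)|\}=m^{o(1)}$.

*Proof.* We first construct an orthogonal matrix. For $1\le y,s\le m$, let
$$
H_{ys}=\frac{1+\cot\theta_{ys}}m,\qquad\theta_{ys}=\frac{\pi(s-y+1/2)}m .
$$
For fixed $s$, the angles run modulo $\pi$ through $\pi(l+1/2)/m$, $0\le l<m$. Their cotangents sum to zero by symmetry. Their squared cosecants sum to $m^2$, by the identity $\sum_{l=0}^{m-1}\csc^2(\theta+\pi l/m)=m^2\csc^2(m\theta)$. Each column of $H$ therefore has sum 1 and Euclidean norm 1. For $s\ne s'$,
$$
1+\cot\theta_{ys}\cot\theta_{ys'}=\cot\frac{\pi(s'-s)}m\,\bigl(\cot\theta_{ys}-\cot\theta_{ys'}\bigr).
$$
Summing over $y$ shows that distinct columns are orthogonal.

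Comparison with the harmonic series shows that the absolute row and column sums of $H$ are $O(\log m)$. Also, $H_{ss}\to2/\pi$. Since the cotangent decreases on $(0,\pi)$, comparison with its integral gives
$$
\sum_{y\le s}H_{ys}\ge\frac1\pi\log\frac{\sin\{\pi(s+1/2)/m\}}{\sin\{\pi/(2m)\}},\qquad s<m. \tag{6}
$$

Let $k=\lceil\log m\rceil$ and $d=km$, and arrange the coordinates in $k$ consecutive blocks of length $m$. With $\Pi=I_k-\mathbf 1\mathbf 1^\top/k$, define, for $1\le r,r'\le k$ and $1\le s\le m$,
$$
\tilde a_{rs}=\sqrt{\frac{2k}{k-1}}\,(\Pi e_r)\otimes(He_s),\qquad
\tilde b_{rr's}=(e_r-e_{r'})\otimes e_s\quad(r\ne r').
$$
All these vectors have coordinate sum zero. Because $HH^\top=I_m$, the uniform averages of $\tilde a\tilde a^\top$ and of $\tilde b\tilde b^\top$ both equal
$$
\frac{2}{(k-1)m}\,\Pi\otimes I_m .
$$

Put $\kappa_{rs}=\|\tilde a_{rs}\|_\Sigma$. Coordinate $(r,s)$ of $\tilde a_{rs}$ exceeds $1/2$ for large $m$, so $1/4\le\kappa_{rs}=O(\log m)$ uniformly. The blocks preceding block $r$ contribute at least $-2$ to the partial sum ending at $(r,s)$. For $m/k\le s\le m-m/k-1$, inequality (6) thus gives
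$$
\kappa_{rs}\ge\frac{\sqrt{2(1-1/k)}}\pi\log\frac mk-2 .
$$
These indices form a fraction $1-o(1)$ of all indices. The root mean square $A$ of the $\kappa_{rs}$ therefore satisfies $\{\sqrt2/\pi-o(1)\}\log m\le A=O(\log m)$.

Let $a$ equal $A\tilde a_{rs}/\kappa_{rs}$ with probability $\kappa_{rs}^2/(kmA^2)$, and let $b$ be uniform on the $\tilde b_{rr's}$. Then $\|a\|_\Sigma=A$ always, and $\mathbb E\,aa^\top=\mathbb E\,bb^\top$.

To couple $a$ and $b$, partition $[0,1]$ into intervals with these probabilities, once for each vector, and select both with one uniform variable. All intervals have length $m^{-1+o(1)}$, uniformly, so each meets $m^{o(1)}$ intervals of the other partition. Finally, multiply $a$ by an independent uniform sign, which makes $\mathbb E\,ab^\top=0$. List the resulting outcomes and their probabilities as $(a_i,b_i,\gamma_i)$. Properties (a)–(c) follow.

At a fixed coordinate, the absolute values of all the $\tilde a_{rs}$ sum to $O(\log m)$, and those of all the $\tilde b_{rr's}$ sum to $2(k-1)$. The rescaling factors are $O(\log m)$, and each vector is used $m^{o(1)}$ times. This proves (d). ∎

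The second lemma turns linear relations into identities between distributions. It is a form of the differentiation formula for box splines.

**Lemma A.2.** Let $v_1,\dots,v_n\in\mathbb R^d$, let $U_1,\dots,U_n$ be independent and uniform on $[-1/2,1/2]$, and put
$$
Z_i^\pm=\sum_{l\ne i}U_lv_l\pm\frac{v_i}2 .
$$
If real numbers $\alpha_i$ satisfy $\sum_i\alpha_iv_i=0$, then $\sum_i\alpha_i\,\mathbb E\{g(Z_i^+)-g(Z_i^-)\}=0$ for every bounded measurable $g$.

*Proof.* For continuously differentiable $g$, integration over $U_i$ gives
$$
\mathbb E\{g(Z_i^+)-g(Z_i^-)\}=\Bigl\langle v_i,\ \mathbb E\,\nabla g\Bigl(\sum_lU_lv_l\Bigr)\Bigr\rangle .
$$
The second argument does not depend on $i$, so the claim holds for such $g$. The signed measure $\sum_i\alpha_i\{\operatorname{Law}(Z_i^+)-\operatorname{Law}(Z_i^-)\}$ has compact support and annihilates all continuously differentiable functions. It is therefore zero. ∎

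### Proof of Theorem 2.4

*The models.* Apply Lemma A.1 with $m=\lceil\mu^{-(1-\varepsilon/2)/\beta}\rceil$. Set $v_i=\mu(a_i+b_i)$ and $q=\mu(R+2)$. Then
$$
qd^\beta=\mu^{\varepsilon/2+o(1)}\to0 .
$$

Let $X=(I,\sigma,U_1,\dots,U_n)$ have independent components, where $\Pr(I=i)=\gamma_i$, $\sigma$ is a uniform sign, and the $U_l$ are as in Lemma A.2. Define
$$
\omega_1=q\mathbf 1+Z_I^{-\sigma},\qquad\omega_2=q\mathbf 1+Z_I^{\sigma}.
$$
By Lemma A.1(a) and (d), both vectors have coordinates in $[2\mu,2q]$ and coordinate sum $qd$. Reversing $\sigma$ exchanges them, so $\omega_1\overset d=\omega_2$.

Divide $(1/2,1)$ into $d$ consecutive intervals of equal length. Let $F_j$ be the distribution obtained by rescaling $\phi$ to interval $j$, and let $F_0$ be exponential with rate $1/2$. Model $s\in\{1,2\}$ predicts the mixture
$$
(1-qd)F_0+\sum_{j=1}^d\omega_s(j)F_j. \tag{7}
$$
The $\beta$th derivative of its survival curve is bounded by $1/2+2q(2d)^\beta\|\phi^{(\beta-1)}\|_\infty$, which is at most 1 for small $\mu$. Both models therefore have curves in $\mathcal S_{\beta,B}$.

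Given $X$, draw a label $J\in\{0,\dots,d\}$ with the weights of model 1, and draw $T$ from $F_J$. Then model 1 is true. At the endpoints of the $d$ intervals, $f_X$ equals the partial sums of $\omega_2-\omega_1=\sigma v_I$. Hence $\|f_X\|_\infty\ge\mu(\|a_I\|_\Sigma-1)$, and Lemma A.1(c) gives (2).

*The main identity.* Write $\sigma b_I=e_{j^+}-e_{j^-}$, so that $j^+$ and $j^-$ are functions of $X$. For $\lambda\in[0,1]$, put
$$
\eta_\lambda=\omega_1+2\mu\{\lambda e_{j^+}-(1-\lambda)e_{j^-}\}.
$$
We claim that, for every bounded measurable $g$ and every coordinate $j$,
$$
\mathbb E\{g(\omega_1)\eta_\lambda(j)\}=\mathbb E\{g(\omega_2)\eta_\lambda(j)\}. \tag{8}
$$
Fix $I=i$ and the $U_l$. Reversing $\sigma$ exchanges $j^+$ and $j^-$, so
$$
\eta_\lambda\big|_{\sigma=+}-\eta_\lambda\big|_{\sigma=-}=-v_i+2\mu b_i=\mu(b_i-a_i).
$$
This difference does not depend on the $U_l$. Averaging first over $\sigma$ therefore gives
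$$
\mathbb E\bigl[\{g(\omega_2)-g(\omega_1)\}\eta_\lambda(j)\bigr]
=\frac\mu2\sum_i\gamma_i\{b_i(j)-a_i(j)\}\,\mathbb E\{g(q\mathbf 1+Z_i^+)-g(q\mathbf 1+Z_i^-)\}.
$$
Row $j$ of Lemma A.1(b) states that $\sum_i\gamma_i\{b_i(j)-a_i(j)\}v_i=0$. Lemma A.2 now proves (8).

Consequently, suppose that a random element $V$ satisfies
$$
\operatorname{Law}(V\mid X)=G_0+\sum_{j=1}^d\eta_\lambda(j)G_j, \tag{9}
$$
where the finite measures $G_0,\dots,G_d$ do not depend on $X$. Then (8) and $\omega_1\overset d=\omega_2$ imply $(\omega_1,V)\overset d=(\omega_2,V)$. By (7), the two predicted curves are the same function of $\omega_1$ and of $\omega_2$, respectively. It remains to verify (9) in each part.

*Part (i).* If $J=j^-$, set $C=1/2$ with probability $\mu/\omega_1(j^-)$, using an independent coin. In all other cases, set $C=2$. Since $F_1,\dots,F_d$ are supported in $(1/2,1)$, every individual with $C=1/2$ is censored, and $\mu_P(x)\equiv\mu$.

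Define $Q$ by redrawing the event time of each such individual from $F_{j^+}$. This leaves $(Y,\Delta,X)$ unchanged, so $Q\in\mathcal Q(P)$. Under $Q$, (9) holds for $V=T$ with $\lambda=1/2$, $G_0=(1-qd)F_0$, and $G_j=F_j$.

*Part (ii).* Take $C$ independent of $(X,J,T)$. The event $\{J=0,\ T>1/2,\ C\le1/2\}$ is independent of $X$. Its probability is at least $3\mu(1-qd)\exp(-1/4)$, which exceeds $2\mu$ for small $\mu$. Use an independent coin to select a subevent of probability $2\mu$, and on this subevent redraw $T$ from $F_{j^+}$.

The selected individuals remain censored at the same times, so the resulting $Q$ is compatible with $P$. The remaining part of the component $J=0$ does not depend on $X$. Thus (9) holds for $V=T$ with $\lambda=1$.

*Part (iii).* Censor as in part (i), with probability $2\mu/\omega_1(j^-)$. Given $X$, the observed events from component $j\ge1$ have mass $\eta_0(j)$ and time distribution $F_j$. The rest of the law of $(Y,\Delta)$ consists of the component $J=0$ and an atom of mass $2\mu$ at $(1/2,0)$. Neither depends on $X$, so (9) holds for $V=(Y,\Delta)$ with $\lambda=0$. ∎

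## B Proofs for Section 3

*Preliminaries.* For finite signed measures on $[-1,4]$, at least one of which has a bounded density, write
$$
K(u,v)=\iint\log\frac5{|s-t|}\,u(ds)\,v(dt).
$$
We identify a density with its measure and let $\chi_h$ be the uniform density on $[-h,h]$. We need three estimates.

First, let $\psi_1,\psi_2$ be probability densities on $[-1,4]$ with $\psi_i\le1/(2h_i)$. The kernel is nonnegative, so $K(\psi_1,\psi_2)\ge0$. It also decreases with distance, so for every $s$,
$$
\int\log\frac5{|s-t|}\,\psi_i(t)\,dt\le\int\log\frac5{|t|}\,\chi_{h_i}(t)\,dt=\log\frac5{h_i}+1 .
$$
Hence
$$
K(\psi_1-\psi_2,\psi_1-\psi_2)\le\log\frac5{h_1}+\log\frac5{h_2}+2. \tag{10}
$$

Second, let
$$
k_h(s)=(\chi_h*\log|\cdot|)(s)-\log|s|=\frac1{2h}\int_0^h\log\Bigl|1-\frac{y^2}{s^2}\Bigr|\,dy .
$$
On $(0,\infty)$, the function $\log|1-s^{-2}|$ changes sign only at $1/\sqrt2$. Its primitive $(s+1)\log(s+1)+(s-1)\log|s-1|-2s\log s$ vanishes at $0$ and $\infty$, and equals $2\log(1+\sqrt2)$ at $1/\sqrt2$. Thus $\int_{\mathbb R}\bigl|\log|1-s^{-2}|\bigr|\,ds=8\log(1+\sqrt2)<8$. Rescaling gives
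$$
\|k_h\|_1\le\frac1{2h}\int_0^h8y\,dy=2h. \tag{11}
$$

Third, let $u$ and $\psi$ be bounded functions supported in $[-1,4]$, each with integral zero. Integrate the identity
$$
\frac12\log\Bigl\{1+\frac{(s-t)^2}{\epsilon^2}\Bigr\}=\int_0^\infty\exp(-\epsilon\xi)\,\frac{1-\cos\{(s-t)\xi\}}\xi\,d\xi
$$
against $u(s)u(t)$ and let $\epsilon\downarrow0$. Additive constants integrate to zero, so dominated and monotone convergence give
$$
K(u,u)=\int_0^\infty|\widehat u(\xi)|^2\,\frac{d\xi}\xi,\qquad\widehat u(\xi)=\int\exp(-\mathrm i\xi t)\,u(t)\,dt .
$$
The primitive $\Phi(t)=\int_{-\infty}^tu$ has compact support and satisfies $|\widehat\Phi(\xi)|=|\widehat u(\xi)|/|\xi|$. Plancherel's theorem and the Cauchy–Schwarz inequality give
$$
\Bigl|\int\Phi\psi\Bigr|\le\frac1\pi\int_0^\infty|\widehat u|\,|\widehat\psi|\,\frac{d\xi}\xi\le\frac1\pi\sqrt{K(u,u)\,K(\psi,\psi)}. \tag{12}
$$

### Proof of Theorem 3.1

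Let $h=\mu/\max\{\mathcal E',\mu\}$, so that $h\le1$, $h\mathcal E'\le\mu$, and $\Lambda=7+\log(1/h)$. Fix $Q\in\mathcal Q(P)$ and condition on $X=x$. Write $p_j=p_{\widehat S_j(\cdot\mid x)}$ and $L_x=\|f_x'\|_\infty$, and set
$$
v=p_2-p_1,\qquad w=\mathbb E_Q[\nu_T\mid X=x]-p_1 .
$$
The primitive of $v$ equals $f_x$ on $[0,1]$. Since $f_x(0)=0$ implies $|f_x(1)|\le L_x$, we have $\|v\|_\infty\le L_x$.

Because model 1 is true under $Q_0$, $p_1=\mathbb E_{Q_0}[\nu_T\mid X=x]$. The observations determine $\nu_T$ unless the individual is censored before time 1. Hence $w$ is $\mu_P(x)$ times a difference of two probability measures on $[0,2]$.

We have $\ell(S,t)=K(p_S,p_S)-2K(p_S,\nu_t)+\log5$. With $w_h=w*\chi_h$ and $u=v-w_h$, the conditional score difference is therefore
$$
K(v,v)-2K(v,w)=K(u,u)-K(w_h,w_h)-2K(v,w-w_h). \tag{13}
$$

We first bound the last two terms. By (10) and (11),
$$
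K(w_h,w_h)\le2\mu_P(x)^2\Bigl(\log\frac5h+1\Bigr),
$$
$$
2|K(v,w-w_h)|\le2\,\|v\|_\infty\|k_h\|_1\cdot2\mu_P(x)\le8hL_x\mu_P(x).
$$
By the Cauchy–Schwarz inequality and $h\mathcal E'\le\mu$, their sum has expectation at most
$$
2\mu^2\Bigl(\log\frac5h+5\Bigr)\le2\Lambda\mu^2. \tag{14}
$$

For the first term in (13), choose $t^*\in[0,1]$ maximizing $|f_x|$ and take $\psi=\chi_h(\cdot-t^*)-\mathbf 1_{[3,4]}$. By (10), $K(\psi,\psi)\le\log(50/h)+2\le\Lambda$. The primitive $\Phi$ of $u$ vanishes on $[3,4]$. The primitive of $v$ is $L_x$-Lipschitz on $\mathbb R$, and that of $w_h$ is bounded by $\mu_P(x)$ in absolute value. Thus
$$
\Bigl|\int\Phi\psi\Bigr|\ge\|f_x\|_\infty-\frac{hL_x}2-\mu_P(x).
$$
Applying (12) and then Minkowski's inequality gives
$$
\mathbb E\,K(u,u)\ge\frac{\pi^2}\Lambda\,\mathbb E\Bigl(\|f_X\|_\infty-\frac{hL_X}2-\mu_P(X)\Bigr)_+^2\ge\frac{\pi^2}\Lambda\Bigl(\mathcal E-\frac32\mu\Bigr)_+^2 .
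$$
Together with (13) and (14), this proves the stated inequality. Its right-hand side does not depend on $Q$ and is positive under (4).

For an imperfect first model with conditional total variation error $\delta(x)$, the positive and negative parts of $w$ each have mass at most $\mu_P(x)+\delta(x)$. The same argument applies with this quantity in place of $\mu_P(x)$. ∎

### Proof of Theorem 3.2

By Theorem 2.4(i), for every $\varepsilon\in(0,1)$ and all sufficiently small $\mu$,
$$
\rho_{\mathrm{LES}}(\mu)\ge\inf_{\mathcal M}\rho_{\mathcal M}(\mu)\ge(1-\varepsilon)\frac{\sqrt2}{\pi\beta}\,\mu\log\frac1\mu .
$$

For the upper bound, consider a comparison at level $\mu$ with $\mathcal E>0$ in which dominance fails for the logarithmic energy score. By (5), the curves have uniformly bounded derivatives, so Theorem 3.1 applies and gives
$$
\mathcal E\le\Bigl(\frac{\sqrt2}\pi\Lambda+\frac32\Bigr)\mu. \tag{15}
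$$
The second inequality in (5), with $h=\mathcal E^{1/\beta}\le1$, and Minkowski's inequality give $\mathcal E'\le2c_1\mathcal E^{1-1/\beta}$. In particular, $\mathcal E'\le2c_1$, so (15) implies $\mathcal E=O\{\mu\log(1/\mu)\}$. Substituting this estimate into the bound on $\mathcal E'$ gives $\mathcal E'/\mu=O\{\mu^{-1/\beta}\log(1/\mu)\}$, and hence
$$
\Lambda\le\frac1\beta\log\frac1\mu+O\Bigl(\log\log\frac1\mu\Bigr).
$$
The implied constants depend only on $\beta$ and $B$. A second application of (15) yields
$$
\rho_{\mathrm{LES}}(\mu)\le\frac{\sqrt2}{\pi\beta}\,\mu\log\frac1\mu+O\Bigl(\mu\log\log\frac1\mu\Bigr),
$$
which matches the lower bound. ∎
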